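\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\Prox}{{\rm Prox}}
\newcommand{\rk}{{\rm rk}}

\begin{document}
\title{\bf Sieving One Feature at a Time: A Sparsity Law and the Matroid behind the Exclusive Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive sieving strategy of Lin, Yuan, Sun and Toh tests the inactive features one at a time. This test is valid for the exclusive lasso, although that regularizer is not separable, but it is not valid in general. We ask which regularizers admit such a test, and what the test forces on their solutions. For any finite convex regularizer with bounded level sets, we prove that if optimality can be certified by testing $k$ features at a time, then every model with $m$ observations has a solution with at most $r+km$ nonzeros. Here $r$ is the largest support size at an extreme point of the epigraph. For $k=1$, the worst case is exactly $r+m$ whenever there are that many features. For norms, the result sharpens the bound $rm$ of the general representer theorem to $r+k(m-1)$. We then consider the convex envelope of the ridge penalty over an arbitrary hereditary family of supports. The validity of sieving, the piecewise linear-quadratic property, and the competition between features are each shown to be equivalent to the family being a matroid. For every other family, we determine the exact worst-case loss in objective value.
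\end{abstract}

\medskip
\noindent{\bf Keywords:} Adaptive sieving, exclusive lasso, representer theorem, matroid, proximal mapping\\[5pt]
{\bf AMS subject classification:} 90C25, 52A41, 05B35

\section{Introduction}

Let $A\in\R^{m\times n}$ contain $m$ observations of $n$ features, and consider the model
\begin{align}
\min_{x\in\R^n}\ \Big\{f(x):=\Phi(x)+\lambda p(x)\Big\},\qquad \Phi(x):=h(Ax)-\langle c,x\rangle,\label{eq:model}
\end{align}
where $c\in\R^n$, $\lambda>0$, and $h$ is convex and twice continuously differentiable. Throughout, a \emph{regularizer} $p$ is a finite convex function on $\R^n$ with bounded level sets. The solution set $\Omega$ of \eqref{eq:model} is assumed to be nonempty and compact. Our starting point is the weighted exclusive lasso regularizer \cite{kowalski,zhou},
\begin{align}
p(x)=\sum_{j=1}^l\|w_{g_j}\circ x_{g_j}\|_1^2,\label{eq:exclusive}
\end{align}
where $w\in\R^n_{++}$ and the nonempty groups $g_1,\dots,g_l$ partition the features.

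Lin, Yuan, Sun and Toh \cite{lin} compute solution paths of such models by adaptive sieving (AS). They solve the model on a working set, and then add each outside feature $j$ for which $-\nabla_j\Phi(x)/\lambda$ misses the projection of $\partial p(x)$ onto the $j$-th axis. Such a test is natural for separable regularizers, and it fails for the group lasso (Remark \ref{rem:group}). Yet it works for \eqref{eq:exclusive}, which couples the features as much as the group lasso does. Their solver for the reduced problems, the PPDNA, uses two more properties of \eqref{eq:exclusive}: it is piecewise linear-quadratic, and the Jacobian of its proximal mapping has only a rank-one correction in each block. This leads to the question studied here. \emph{Which regularizers can be sieved one feature at a time, and what does this say about the models that they select?}

The question appears not to have been considered. In later work, Yuan et al. \cite{yuan} select features by the proximal residual. That rule is valid for every regularizer, but it couples all the features through the proximal mapping. Tseng \cite{tseng} uses a related regularity condition as a hypothesis for coordinate descent. The sparsity of solutions has been studied separately, through the representer theorems of Boyer et al. \cite{boyer}, Bredies and Carioni \cite{bredies} and Duval \cite{duval}. These write a solution as a combination of extreme points. For a norm whose unit ball has $r$-sparse extreme points, they give a solution with at most $rm$ nonzeros when $c=0$. Additive bounds are known for particular relaxations. For example, Askari, d'Aspremont and El Ghaoui \cite{askari} obtain $r+m+2$ nonzeros for the relaxation of ridge regression with at most $r$ features. They use the Shapley--Folkman theorem, which requires a sum structure. We show that the validity of the sieving test alone implies an additive bound.

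Our results are the following.
\begin{itemize}[noitemsep,topsep=2pt]
\item[1] We define the \emph{sieving order} $\kappa(p)$, the number of features that have to be tested jointly. Our main result, Theorem \ref{thm:law}, states that a $d$-dimensional nonvertical face of the epigraph of $p$ involves at most $r+\kappa(p)d$ features if the extreme points involve at most $r$. No separability, symmetry, homogeneity or polyhedrality is assumed.
\item[2] We deduce the exact worst-case sparsity, $\min\{n,r+m\}$, of every regularizer that can be sieved one feature at a time. For norms, we obtain the bound $r+\kappa(m-1)$, which never exceeds $rm$ (Theorem \ref{thm:models}).
\item[3] We replace ``one feature per group'' by an arbitrary hereditary family of supports. We find the exact price of testing only $k$ features at a time (Theorem \ref{thm:price}), and show that the structure used in \cite{lin} survives precisely for matroids (Theorem \ref{thm:matroid}).
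\end{itemize}

Section \ref{sec:order} introduces the sieving order. Section \ref{sec:law} proves the sparsity law and draws its consequences. Section \ref{sec:families} treats families of supports, and Section \ref{sec:conclusion} concludes.

\vspace{0.2cm}
\noindent\textbf{Notations and preliminaries:} We write $[n]=\{1,\dots,n\}$ and $\|x\|_0=|\supp(x)|$, and use $\|\cdot\|$ for the Euclidean norm and ``$\circ$'' for the entrywise product. For $I\subseteq[n]$, let $x_I$ be the subvector indexed by $I$, let $C_I=\{x_I\mid x\in C\}$, and let $E_I=\{x\in\R^n\mid \supp(x)\subseteq I\}$. The indicator vector of $I$ is $\mathbf 1_I$, and $q^*$ is the conjugate of $q$. We use three classical results.
\begin{itemize}[noitemsep,topsep=2pt]
\item[(R1)] Every extreme point of a closed convex set is a limit of exposed points (Straszewicz; \cite[Theorem 18.6]{rockafellar}).
\item[(R2)] If finitely many convex sets have a common relative interior point, then the normal cone of their intersection is the sum of their normal cones \cite[Corollary 23.8.1]{rockafellar}.
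\item[(R3)] Let $Z\subset\R^q$ be compact and convex, and let $1\le j\le q$. The points of $Z$ whose normal cone has dimension at least $j$ are covered by countably many sets of finite $(q-j)$-dimensional Hausdorff measure (Anderson and Klee \cite{anderson}; see \cite[Section 2.2]{schneider}).
\end{itemize}

\section{The sieving order of a regularizer}\label{sec:order}

The \emph{reduced problem} on a working set $I$ is to minimize $f$ over $E_I$. With $z=-\nabla\Phi(x)/\lambda$, a point $x\in E_I$ solves it if and only if
\begin{align}
z_I\in(\partial p(x))_I.\label{eq:kkt}
\end{align}
With exact solves and zero tolerance, the AS strategy of \cite{lin} then adds to $I$ the set
\begin{align}
\mathcal J=\{j\notin I\mid z_j\notin(\partial p(x))_j\}.\label{eq:test}
\end{align}
We call $p$ \emph{sievable} if $\mathcal J=\emptyset$ implies $x\in\Omega$, for every model, working set and reduced solution $x$.

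One may also test several features jointly. We call $x$ \emph{$k$-stable} if it solves the reduced problem on $\supp(x)\cup L$ for every $L$ with $|L|\le k$. The \emph{sieving order} $\kappa(p)$ is the least $k\ge1$ such that, in every model with regularizer $p$, all $k$-stable points are optimal. Both notions can be read from the subdifferential.

\begin{proposition}\label{prop:criterion}
The regularizer $p$ is sievable if and only if, for every $x$ and $S=\supp(x)$,
\begin{align}
\partial p(x)=(\partial p(x))_S\times\prod_{j\notin S}(\partial p(x))_j.\label{eq:product}
\end{align}
For $k\ge1$, we have $\kappa(p)\le k$ if and only if, for every $x$ and $S=\supp(x)$,
\begin{align}
\partial p(x)=\big\{z\mid z_{S\cup L}\in(\partial p(x))_{S\cup L}\ \mbox{ whenever } |L|\le k\big\}.\label{eq:local}
\end{align}
In particular, a sievable regularizer has $\kappa(p)=1$.
\end{proposition}
\begin{proof}
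Both conditions are sufficient by \eqref{eq:kkt}. They are necessary because every pair $(x,z)$ arises from a model, namely the one with $\lambda=1$ and $\Phi=\frac12\|\cdot-x-z\|^2$, and we may take $I=S$. Finally, \eqref{eq:product} implies \eqref{eq:local} with $k=1$.
\end{proof}

Let $W$ be a nonnegative matrix without zero columns. By the chain rule, every subdifferential of $p(x)=\|W|x|\,\|^2$ is a product of intervals. Hence the exclusive lasso is sievable, and it remains so if the groups in \eqref{eq:exclusive} overlap. The group lasso with groups of size $k$ has sieving order $k$.

\begin{remark}\label{rem:group}
Finite termination is stated in \cite[Proposition 2]{lin} for general regularizers, but its proof implicitly uses \eqref{eq:product}. Take $p=\|\cdot\|$ on $\R^2$, $\Phi(x)=\frac12\|x-(1,1)^T\|^2$, $\lambda_0=2$ and $\lambda_1=1$. The solution at $\lambda_0$ is zero, so the working set for $\lambda_1$ is empty. Each feature passes its test, since $1\in[-1,1]$, while the proximal residual has norm $\sqrt2-1$. For any smaller tolerance the loop never ends. The results of \cite{lin} on the exclusive lasso and the rule in \cite{yuan} are not affected by this example.
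\end{remark}

\section{A sparsity law governed by the sieving order}\label{sec:law}

For $x\in\R^n$, consider the face of ${\rm epi}\,p$ that has $(x,p(x))$ in its relative interior. Let $G(x)$ be its projection onto $\R^n$, and define
\begin{align*}
d(x):=\dim G(x),\qquad r(p):=\max\{\|y\|_0\mid d(y)=0\}.
\end{align*}
The following facts are standard \cite[Section 18]{rockafellar}. The set $G(x)$ is closed and convex, and $p$ is affine on it. It contains every segment that has $x$ in its relative interior and on which $p$ is affine. For $y\in G(x)$ we have $\partial p(x)\subseteq\partial p(y)$. Relative boundary points $y$ of $G(x)$ have $d(y)<d(x)$, and extreme points have $d(y)=0$. Since $p$ has bounded level sets, $G(x)$ contains no line, so it has an extreme point.

For the lasso $r(p)=0$, and for \eqref{eq:exclusive} we have $r(p)=l$. We shall prove that $\|x\|_0\le r(p)+\kappa(p)d(x)$. It is tempting to walk from a vertex of $G(x)$ along edges, adding at most $\kappa(p)$ features each time. This fails for nonpolyhedral regularizers. On $2\times2$ matrices, let $p$ be the sum of the squared $\ell_1$ norms of all rows and columns, so that $\kappa(p)=1$. The segment between the two permutation matrices is a set $G(x)$. Its ends have two nonzeros, and its midpoint has four. The extreme point with three nonzeros that the inequality promises therefore lies outside this face. Our proof accordingly works with a whole family of nearby faces.

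\subsection{Extremal faces and generic normal vectors}

We first locate a region in which all the extremal faces meet one small coordinate subspace.

\begin{proposition}\label{prop:faces}
Let $k\ge1$ be an integer, and let $\hat x$ maximize $\|x\|_0-k\,d(x)$ over $\R^n$. Put $T=\supp(\hat x)$ and $\bar d=d(\hat x)$. There exist a point $\bar x$, an open neighborhood $U$ of $\bar x$, and disjoint sets $S,J\subseteq[n]$ with $|S|\le r(p)$ and $|J|=\bar d$, such that:
\begin{itemize}[noitemsep,topsep=2pt]
\item[(1)] $\bar x$ is the only point $x\in G(\bar x)$ with $x_J=\bar x_J$;
\item[(2)] every $x\in U$ with $d(x)\le\bar d$ satisfies $\supp(x)=T$ and $G(x)\cap E_S\ne\emptyset$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $O=\{x\mid x_j\neq0\mbox{ for all }j\in T\}$ and $X=\{x\in O\mid d(x)\le\bar d\}$. By the maximality of $\hat x$, every $x\in X$ has support $T$ and $d(x)=\bar d$. For such $x$, the relative boundary of $G(x)$ is therefore disjoint from $O$. This gives the following property.
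\begin{itemize}
\item[($*$)] For $x\in X$, a segment in $O\cap{\rm aff}\,G(x)$ that meets ${\rm ri}\,G(x)$ is contained in $G(x)$.
\end{itemize}

Suppose that $x^i\to x$ within $X$, and that $y^i\in G(x^i)$ converges to $y$. For a small fixed $\epsilon>0$ and all large $i$, the segment from $x^i$ to $x^i+\epsilon(x^i-y^i)$ lies in $O$. By ($*$), it lies in $G(x^i)$. Thus $p$ is affine between $y^i$ and $x^i+\epsilon(x^i-y^i)$, and passing to the limit gives
\begin{align}
y\in G(x).\label{eq:closed}
\end{align}

The set $\{x\mid d(x)>\bar d\}$ is a countable union of closed sets. Indeed, for each integer $i\ge1$, the centers of the $(\bar d+1)$-dimensional discs of radius $1/i$ on which $p$ is affine form a closed set. So $X$ is a nonempty $G_\delta$ set, and the Baire category theorem applies to it. For $|S|\le r(p)$ and an integer $R\ge1$, let $X_{S,R}$ consist of those $x\in X$ for which $G(x)$ has an extreme point with support $S$ and norm at most $R$. These countably many sets cover $X$. Hence there are $S$, $R$ and an open set $U\subseteq O$ meeting $X$ such that $X_{S,R}\cap U$ is dense in $X\cap U$. Statement (2) follows from \eqref{eq:closed} and the compactness of the ball of radius $R$ in $E_S$.

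Choose $\bar x\in X_{S,R}\cap U$, and let $y$ be an extreme point of $G(\bar x)$ with support $S$. Suppose that a nonzero $\delta\in E_S$ is parallel to ${\rm aff}\,G(\bar x)$. For a small fixed $\epsilon>0$ and all small $t>0$, the segment with ends $y+t(\bar x-y)\pm\epsilon\delta$ lies in $O$. Indeed, its coordinates in $S$ are close to those of $y$, and those in $T\setminus S$ equal $t\bar x_j$. Its midpoint is in ${\rm ri}\,G(\bar x)$, so the segment lies in $G(\bar x)$ by ($*$). Letting $t\downarrow0$ gives $y\pm\epsilon\delta\in G(\bar x)$, which contradicts the extremality of $y$. Thus the coordinates outside $S$ separate the points of the $\bar d$-dimensional space ${\rm aff}\,G(\bar x)$. Some $\bar d$ of them already do so, and we take these as $J$.
\end{proof}

The sieving order enters through the next proposition.

\begin{proposition}\label{prop:normals}
Let $N$ be a finite index set, and let $Z\subset\R^N$ be a nonempty compact convex set such that
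\begin{align}
Z=\{\zeta\in\R^N\mid \zeta_L\in Z_L\ \mbox{ for all } L\subseteq N \mbox{ with } |L|\le k\}.\label{eq:cylinders}
\end{align}
Let $J\subsetneq N$. For almost every $u\in\R^{N\setminus J}$, all normal vectors of $Z$ at points $\zeta$ with $\zeta_{N\setminus J}=u$ have at most $k|J|$ nonzero entries.
\end{proposition}
\begin{proof}
A projection maps ${\rm ri}\,Z$ onto the relative interior of the image \cite[Theorem 6.6]{rockafellar}. Hence ${\rm ri}\,Z$ lies in the relative interior of each cylinder $\{\zeta\mid\zeta_L\in Z_L\}$. The normal vectors of this cylinder are supported in $L$. By (R2), every normal cone of $Z$ is generated by vectors with at most $k$ nonzeros. If such a cone has dimension at most $|J|$, then Carath\'eodory's theorem for cones shows that its elements have at most $k|J|$ nonzeros.

By (R3), the points whose normal cone has larger dimension form a set of $(|N|-|J|)$-dimensional Hausdorff measure zero. The projection of this set onto $\R^{N\setminus J}$ is Lebesgue null.
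\end{proof}

\subsection{The sparsity law}

\begin{theorem}\label{thm:law}
For every regularizer $p$ and every $x\in\R^n$,
\begin{align*}
\|x\|_0\le r(p)+\kappa(p)\,d(x).
\end{align*}
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:faces} with $k=\kappa(p)$, and put $N=[n]\setminus S$. It suffices to prove that $|T\setminus S|\le k\bar d$, since the maximum of $\|x\|_0-k\,d(x)$ is then at most $|S|$. This is clear if $J=N$, so assume that $J\subsetneq N$.

We first construct a family of extremal faces. Let $H=\{x\mid x_J=\bar x_J\}$ and $K={\rm epi}\,p\cap(H\times\R)$. The extreme points of $K$ are the pairs $(x,p(x))$ with $G(x)\cap H=\{x\}$. They satisfy $d(x)\le\bar d$, because $H$ has codimension $\bar d$. One of them is $(\bar x,p(\bar x))$. By (R1), $K$ has an exposed point $(x^0,p(x^0))$ with $x^0\in U$. Its exposing hyperplane is not vertical, so $x^0$ is the unique minimizer of $p-\langle v,\cdot\rangle$ over $H$ for some $v\in\R^n$.

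Fix a closed ball around $x^0$ that lies in $U$. For all sufficiently small $u\in E_{N\setminus J}$, the function $p-\langle v+u,\cdot\rangle$ is larger on the boundary of this ball in $H$ than at $x^0$. By convexity, its minimizers over $H$ form a nonempty compact subset of $U$. Let $x^u$ be an extreme point of this subset. Then $(x^u,p(x^u))$ is an extreme point of $K$. By Proposition \ref{prop:faces}(2), $\supp(x^u)=T$ and there is a point $y^u\in G(x^u)\cap E_S$. The optimality of $x^u$ over $H$ provides
\begin{align*}
z^u\in\partial p(x^u)\subseteq\partial p(y^u)\quad\mbox{with}\quad z^u_S=v_S,\quad z^u_{N\setminus J}=(v+u)_{N\setminus J}.
\end{align*}

Next we show that all the $z^u$ are subgradients at the single point $y:=y^0$. The point $y^u$ is a global minimizer of $p-\langle z^u,\cdot\rangle$. On $E_S$ this function does not depend on $u$, and it is minimized there by $y$. Since $y^u\in E_S$, the point $y$ is a global minimizer as well. Thus $z^u\in\partial p(y)$.

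Consider the compact convex set
\begin{align*}
Z=\{\zeta\in\R^N\mid (v_S,\zeta)\in\partial p(y)\},
\end{align*}
which contains every $z^u_N$. Since $\supp(y)\subseteq S$, the identity \eqref{eq:local} at $y$ shows that $Z$ satisfies \eqref{eq:cylinders}. For $\zeta\in Z$, the monotonicity of $\partial p$ gives
\begin{align*}
0\le\langle z^u-(v_S,\zeta),\,x^u-y\rangle=\langle z^u_N-\zeta,\,x^u_N\rangle.
\end{align*}
So $x^u_N$ is normal to $Z$ at $z^u_N$. The vectors $z^u_{N\setminus J}$ fill a neighborhood of $v_{N\setminus J}$. By Proposition \ref{prop:normals}, some $x^u_N$ has at most $k\bar d$ nonzeros. Its support is $T\setminus S$, which completes the proof.
\end{proof}

\subsection{Consequences for the model \eqref{eq:model}}

We now combine Theorem \ref{thm:law} with the dimension count of \cite{boyer}. The last statement below also uses the argument of Clarkson \cite{clarkson} that a set of violated constraints meets every optimal basis.

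\begin{theorem}\label{thm:models}
Let $r=r(p)$, $\kappa=\kappa(p)$ and $m\ge1$.
\begin{itemize}[noitemsep,topsep=2pt]
\item[(1)] Every extreme point of $\Omega$ has at most $r+\kappa m$ nonzeros.
\item[(2)] If $r+m\le n$, then there is a model with quadratic $h$ whose solutions all have at least $r+m$ nonzeros. Thus (1) is attained by every regularizer with $\kappa=1$.
\item[(3)] Let $p$ be the square of a norm. Then $r$ is the largest support size of an extreme point of the unit ball, and $\kappa\le r$. If $c=0$, every extreme point of $\Omega$ has at most $r+\kappa(m-1)$ nonzeros.
\item[(4)] If $p$ is sievable, the rule \eqref{eq:test} reaches a solution from any working set after at most $r+m$ enlargements.
\end{itemize}
\end{theorem}
\begin{proof}
(1) Let $x$ be an extreme point of $\Omega$, and let $D$ be the linear space parallel to $G(x)$. Along $D\cap\ker A$, the function $f$ is affine near its minimizer $x$, and hence constant. So $D\cap\ker A=\{0\}$ and $d(x)\le m$. Now apply Theorem \ref{thm:law}.

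(2) By (R1), some $y$ with $\|y\|_0=r$ is the unique minimizer of $q=p-\langle c,\cdot\rangle$ for some $c$. Choose a set $J$ of $m$ indices outside $\supp(y)$, and let $Ax=x_J$. Since $q$ has bounded level sets, its minimizers subject to $Ax=\epsilon\mathbf 1$ tend uniformly to $y$ as $\epsilon\downarrow0$. For a small $\epsilon>0$, they all have at least $r+m$ nonzeros. Let $x'$ be one of them, with a multiplier $\nu$ such that $A^T\nu\in\partial q(x')$. Then $x'$ solves the model with $\lambda=1$ and $h=\frac12\|\cdot-\epsilon\mathbf 1-\nu\|^2$. By the strict convexity of $h$, every solution has $Ax=\epsilon\mathbf 1$, and is therefore one of those minimizers.

(3) A squared norm is affine on a segment only if it is constant there. Hence $G(x)$ is the smallest face containing $x$ of the norm ball through $x$, which identifies $r$. For any $z$, the minimum of $p-\langle z,\cdot\rangle$ is attained at a multiple of an extreme point of the unit ball, and so in some $E_L$ with $|L|\le r$. This proves \eqref{eq:local} for $k=r$. Now let $c=0$, and let $x\neq0$ and $D$ be as in (1). The subgradient $z=-A^T\nabla h(Ax)/\lambda$ is nonzero, and it is orthogonal to both $D$ and $\ker A$. Therefore $d(x)\le m-1$.

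(4) Let $T$ be the support of an extreme point of $\Omega$, so that $|T|\le r+m$. If $\mathcal J\cap T=\emptyset$, then \eqref{eq:kkt} and \eqref{eq:product} show that the current point solves the reduced problem on $I\cup T$. It is then optimal, and $\mathcal J=\emptyset$. So each enlargement adds an element of $T$.
\end{proof}

\begin{remark}
The proof of the bound in (3) also applies when the penalty is the norm itself, with $r$ and $\kappa$ those of its square. The bound improves on $rm$ whenever $\kappa<r$ and $m\ge2$.

Theorem \ref{thm:law} and statement (1) are sharp for all $r$, $\kappa$ and $m$. Take $p(x)=\|x_{g_0}\|^2+\sum_{j=1}^m\|x_{g_j}\|$ with disjoint groups, $|g_0|=r$ and $|g_j|=\kappa$. Take also $\lambda=1$, $c=\mathbf 1_{g_0}$ and $h(Ax)=\frac12\sum_{j=1}^m(\langle\mathbf 1_{g_j},x\rangle-2)^2$. The unique solution has $d(x)=m$ and $r+\kappa m$ nonzeros.
\end{remark}

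\section{From groups to general families of supports}\label{sec:families}

Let $\F$ be a family of subsets of $[n]$ that is closed under taking subsets and contains all singletons. For $w\in\R^n_{++}$, let $\Delta=\Delta^{\F,w}$ be the closed convex envelope of the function that equals $\|w\circ x\|^2$ if $\supp(x)\in\F$, and $+\infty$ otherwise. This is the square of a latent group norm \cite{jacob}. The sets with at most one element in each group give the exclusive lasso \cite{obozinski}, and a cardinality bound gives the squared support norm of Argyriou, Foygel and Srebro \cite{argyriou}.

For a profit vector $\pi\in\R^n_+$, write $\pi(F)=\sum_{i\in F}\pi_i$ and
\begin{align*}
\varphi_I(\pi)=\max\{\pi(F)\mid F\in\F,\ F\subseteq I\},\qquad \varphi=\varphi_{[n]}.
\end{align*}
Direct computation gives $\Delta^*(z)=\varphi(\pi^z)$, where $\pi^z_i=(z_i/(2w_i))^2$. So $\Delta$ is the square of the norm whose unit ball is the convex hull of the ellipsoids $\{x\in E_F\mid\|w\circ x\|\le1\}$, $F\in\F$. In particular, $r(\Delta)=\max_{F\in\F}|F|$. Changing signs preserves $\Delta$, so setting coordinates to zero does not increase it. It follows that
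\begin{align}
\min_{x\in E_I}\ \{\Delta(x)-\langle z,x\rangle\}=-\varphi_I(\pi^z).\label{eq:restricted}
\end{align}

\subsection{The exact price of testing $k$ features at a time}

Call $F\in\F$ \emph{$k$-locally optimal} for $\pi$ if $\pi(F)=\varphi_{F\cup L}(\pi)$ whenever $|L|\le k$. For $k\ge1$, let $\gamma_k$ be the supremum of $\varphi(\pi)/\pi(F)$ over all such pairs with $\pi\neq0$. Since $\F$ contains the singletons, $1\le\gamma_k\le n$. This purely combinatorial number is the worst-case loss of sieving.

\begin{theorem}\label{thm:price}
Let $p=\Delta$ and $k\ge1$. If $\Phi\ge0$, then every $k$-stable point $x$ satisfies
\begin{align*}
f(x)\le\gamma_k\min f.
\end{align*}
For every $\F$ and $w$ the constant is best possible, even for least squares with one observation. Moreover, $\kappa(\Delta)\le k$ if and only if $\gamma_k=1$.
\end{theorem}
\begin{proof}
Let $x$ be $k$-stable in any model, with support $S$ and $z=-\nabla\Phi(x)/\lambda$. By \eqref{eq:kkt}, $x$ minimizes $\Delta-\langle z,\cdot\rangle$ over $E_{S\cup L}$ whenever $|L|\le k$. Homogeneity gives $\langle z,x\rangle=2\Delta(x)$, and \eqref{eq:restricted} then gives $\varphi_{S\cup L}(\pi^z)=\Delta(x)$. So a set attaining $\varphi_S(\pi^z)$ is $k$-locally optimal, and
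\begin{align*}
\Delta^*(z)\le\gamma_k\Delta(x).
\end{align*}
If $\gamma_k=1$, then $\Delta(x)+\Delta^*(z)\le\langle z,x\rangle$, so $z\in\partial\Delta(x)$ and $x$ is optimal. In general, let $\alpha=1/\gamma_k$ and suppose that $\Phi\ge0$. For every $y$, the convexity of $\Phi$ and Fenchel's inequality give
\begin{align*}
f(y)&\ge\alpha\Phi(x)-\alpha\lambda\langle z,y-x\rangle+\lambda\Delta(y)\\
&\ge\alpha\Phi(x)+2\alpha\lambda\Delta(x)-\alpha^2\lambda\Delta^*(z)\ \ge\ \alpha f(x).
\end{align*}

Conversely, let $F$ be $k$-locally optimal for $\pi\ne0$. Take $\Phi(x)=\frac12(\langle w\circ\sqrt\pi,x\rangle-1)^2$. The reduced problem on $I$ has the value
\begin{align*}
\min_{t\ge0}\ \Big\{\frac12\big(t\sqrt{\varphi_I(\pi)}-1\big)^2+\lambda t^2\Big\}=\frac{\lambda}{2\lambda+\varphi_I(\pi)}.
\end{align*}
A solution $x$ for $I=F$ is therefore $k$-stable, and $f(x)/\min f=(2\lambda+\varphi(\pi))/(2\lambda+\pi(F))$. Letting $\lambda\downarrow0$ proves the remaining claims.
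\end{proof}

\begin{remark}
For multi-class classification, \cite{lin} compares row-wise and column-wise exclusivity. Imposing both on the supports of $q\times q$ matrices makes $\F$ the family of bipartite matchings. Then $\gamma_k=1+1/k$ for $k<q$, by the usual augmentation argument (see \cite{pettie}), which we recall.

Unit profits on a path with $2k+1$ edges give the lower bound. For the upper bound, compare a $k$-locally optimal $F$ with an optimal $F^*$. Along each alternating path or cycle, consider inserting into $F$ a run of $k$ consecutive edges of $F^*$ and deleting the adjacent edges of $F$. Runs are truncated at the ends of a path, and a cycle with at most $k$ edges of $F^*$ is switched as a whole $k$ times. None of these moves gains profit. Each edge of $F^*\setminus F$ is inserted $k$ times and each edge of $F\setminus F^*$ is deleted at most $k+1$ times, so $k\pi(F^*)\le(k+1)\pi(F)$.

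For this envelope, testing single features can thus lose a factor $2$ when $q\ge2$, and exactness requires testing $q$ features jointly.
\end{remark}

When all maximal supports have the same size, the sparsity law has a converse: the sieving order can be read from the models with two observations.

\begin{proposition}\label{prop:converse}
Suppose that all maximal members of $\F$ have size $r$. Then $\kappa(\Delta)$ is the least $k\ge1$ such that every model with $p=\Delta$, $\Phi(x)=\frac12\|Ax-b\|^2$ and $m=2$ has a solution with at most $r+k$ nonzeros.
\end{proposition}
\begin{proof}
By Theorem \ref{thm:models}(3), $\kappa(\Delta)$ has this property. Suppose that $k$ has it. Let $P$ be the convex hull of the indicator vectors of the maximal members, and let $[\mathbf 1_B,\mathbf 1_{B'}]$ be an edge of $P$. It is exposed by some $\pi$, which we can make positive by adding a constant to all entries. Put $z=2w\circ\sqrt\pi$. Only $B$ and $B'$ attain $\varphi(\pi)$, so $\partial\Delta^*(z)$ is a segment whose ends are nonnegative and have supports $B$ and $B'$. Let $x$ be its midpoint, and pick $j\in B'\setminus B$.

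Let $A$ have the rows $z^T$ and $\mathbf 1_{\{j\}}^T$, and take $b=Ax+(1,0)^T$ and $\lambda=1$. Then $x$ is a solution. Any solution $x'$ has $Ax'=Ax$, and hence $x'\in\partial\Delta^*(z)$ and $x'_j=x_j$. So $x$ is the only solution. Its support is $B\cup B'$, which shows that $|B'\setminus B|\le k$ for every edge of $P$.

Now let $F$ be $k$-locally optimal for some $\pi\ge0$, and extend it to a maximal member $B$. The elements of $B\setminus F$ have zero profit. If $\pi(B)<\varphi(\pi)$, then an adjacent vertex $\mathbf 1_{B'}$ has larger profit. The set $B'\setminus(B\setminus F)$ has the same profit as $B'$ and at most $k$ elements outside $F$, a contradiction. Hence $\gamma_k=1$, and $\kappa(\Delta)\le k$.
\end{proof}

\subsection{The proximal mapping for a matroid and its generalized Jacobian}

In this subsection, $\F$ is the family of independent sets of a matroid with rank function $\rk$. The greedy algorithm \cite{edmonds} gives
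\begin{align}
\varphi(\pi)=\int_0^\infty\rk(\{i\mid\pi_i>t\})\,dt.\label{eq:greedy}
\end{align}
We compute the proximal mapping by means of Fujishige's decomposition of a polymatroid \cite{fujishige}, which is used for other structured norms in \cite{obozinski}. Given $a\in\R^n$ and $\rho>0$, put
\begin{align*}
s(V)=\sum_{i\in V}w_i|a_i|,\qquad \psi(V)=\rk(V)+2\rho\sum_{i\in V}w_i^2.
\end{align*}
For an ordered partition $(B_1,\dots,B_q)$ of $[n]$ into nonempty blocks, let $U_0=\emptyset$, $U_j=B_1\cup\dots\cup B_j$, and
\begin{align*}
\psi_j(V)=\psi(U_{j-1}\cup V)-\psi(U_{j-1}),\qquad\alpha_j=s(B_j)/\psi_j(B_j).
\end{align*}
We call the partition \emph{admissible} for $a$ if $s(V)\le\alpha_j\psi_j(V)$ for all $j$ and all $V\subseteq[n]\setminus U_{j-1}$. One is obtained by choosing each $B_j$ in turn to maximize $s/\psi_j$.

\begin{proposition}\label{prop:prox}
Let $(B_1,\dots,B_q)$ be admissible for $a$, and let $\theta\in\{-1,1\}^n$ satisfy $\theta\circ a=|a|$. Then
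\begin{align}
\Prox_{\rho\Delta}(a)_i=\theta_i(|a_i|-2\rho\alpha_jw_i),\qquad i\in B_j.\label{eq:prox}
\end{align}
Equivalently, $\Prox_{\rho\Delta}(a)=Ma$, where
\begin{align}
M=I_n-\sum_{j=1}^q\frac{2\rho}{\psi_j(B_j)}\tilde w_j\tilde w_j^T,\qquad\tilde w_j=\mathbf 1_{B_j}\circ\theta\circ w.\label{eq:jacobian}
\end{align}
The matrices obtained in this way form a nonempty finite set $\mathcal M(a)$ of symmetric positive semidefinite matrices. The multifunction $\mathcal M$ is upper semicontinuous, and $\Prox_{\rho\Delta}$ is strongly semismooth with respect to it.
\end{proposition}
\begin{proof}
By sign invariance and Moreau's decomposition, $\Prox_{\rho\Delta}(a)=\theta\circ(|a|-2\rho w\circ\zeta)$, where $\zeta$ is the unique minimizer of $\frac12\||a|-2\rho w\circ\zeta\|^2+\rho\varphi(\zeta\circ\zeta)$. This minimizer is nonnegative. For $\zeta\ge0$, formula \eqref{eq:greedy} turns the objective into
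\begin{align*}
\frac12\|a\|^2+2\rho\int_0^\infty\big(t\psi(V_t)-s(V_t)\big)\,dt,\qquad V_t=\{i\mid\zeta_i>t\}.
\end{align*}
Since $\psi$ is submodular, $\psi(V)\ge\sum_j\psi_j(V\cap B_j)$ for every $V$. Admissibility and the monotonicity of $\psi$ then give
\begin{align*}
t\psi(V)-s(V)\ge\sum_j(t-\alpha_j)\psi_j(V\cap B_j)\ge\sum_{j:\,\alpha_j>t}(t-\alpha_j)\psi_j(B_j).
\end{align*}
Admissibility with $V=B_j\cup B_{j+1}$ shows that $\alpha_j\ge\alpha_{j+1}$. Hence the union of the blocks with $\alpha_j>t$ is one of the sets $U_j$, and it attains the lower bound. The vector equal to $\alpha_j$ on each $B_j$ thus minimizes the integrand for every $t$. This proves \eqref{eq:prox}, and \eqref{eq:jacobian} follows from $s(B_j)=\langle\tilde w_j,a\rangle$.

The matrix $M$ is positive semidefinite because the blocks are disjoint and $\psi_j(B_j)\ge2\rho\|\tilde w_j\|^2$. Each of the finitely many choices of a partition and of $\theta$ is valid on a closed polyhedral cone of inputs. So $\Prox_{\rho\Delta}$ is piecewise linear, and $\mathcal M(a')\subseteq\mathcal M(a)$ for $a'$ near $a$. For such $a'$ and all $M\in\mathcal M(a')$, we get $\Prox_{\rho\Delta}(a')-\Prox_{\rho\Delta}(a)-M(a'-a)=0$, which gives the last assertion.
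\end{proof}

For a matroid of rank one, $\alpha_1$ is the threshold $\bar\alpha$ of \cite[Proposition 8]{lin}, and \eqref{eq:prox} reduces to the formula given there.

\subsection{A characterization of matroids}

We say that the features \emph{compete} under $\Delta$ if, for all $a\ge0$ and $i\ne j$, increasing $a_j$ never increases $\Prox_\Delta(a)_i$. The next theorem shows that this property, the validity of sieving, and the hypothesis behind the error bound of \cite[Proposition 4]{lin} are one and the same condition. Its combinatorial antecedents are the descriptions of matroids by the greedy algorithm \cite{edmonds} and by the edges of the base polytope \cite{ggms}.

\begin{theorem}\label{thm:matroid}
For every $w\in\R^n_{++}$, the following statements about $\Delta=\Delta^{\F,w}$ are equivalent:
\begin{itemize}[noitemsep,topsep=2pt]
\item[(a)] $\F$ is the family of independent sets of a matroid;
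\item[(b)] $\Delta$ is sievable;
\item[(c)] $\kappa(\Delta)=1$;
\item[(d)] $\Delta$ is piecewise linear-quadratic;
\item[(e)] the features compete under $\Delta$.
\end{itemize}
If all maximal members of $\F$ have size $r$, these statements are also equivalent to:
\begin{itemize}[noitemsep,topsep=2pt]
\item[(f)] for all $m\ge1$, every model with $p=\Delta$ and $\Phi(x)=\frac12\|Ax-b\|^2$ has a solution with at most $r+m-1$ nonzeros.
\end{itemize}
\end{theorem}
\begin{proof}
Statement (f) is equivalent to (c) by Theorem \ref{thm:models}(3) and Proposition \ref{prop:converse}. Also, (b) implies (c) by Proposition \ref{prop:criterion}.

Assume (c). Let $z,z'\in\partial\Delta(x)$ have midpoint $\bar z$, and let $S=\supp(x)$. By homogeneity, $\Delta^*$ equals $\Delta(x)$ at all three points. If $F$ attains $\varphi(\pi^{\bar z})$, the strict convexity of $z_F\mapsto\pi^z(F)$ therefore forces $z_F=z'_F$. Such sets $F$ cover $S$, since $x\in\partial\Delta^*(\bar z)$. So $(\partial\Delta(x))_S$ is a single point, and \eqref{eq:local} with $k=1$ becomes \eqref{eq:product}. This proves (b).

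Assume (a). Let $F$ be $1$-locally optimal for $\pi$, and let $V=\{i\mid\pi_i>t\}$ with $t\ge0$. Suppose that $(F\cap V)\cup\{i\}$ is independent for some $i\in V\setminus F$. Augmenting it from $F$ gives an independent subset of $F\cup\{i\}$ that contains $i$ and omits at most one element of $F$. That element has profit at most $t$, which contradicts local optimality. Hence $|F\cap V|=\rk(V)$ for all $t$, and $\pi(F)=\varphi(\pi)$ by \eqref{eq:greedy}. Thus $\gamma_1=1$, and (c) follows from Theorem \ref{thm:price}.

Still under (a), formula \eqref{eq:greedy} shows that $\Delta^*$ is quadratic on each polyhedral cone on which the signs of $z$ and the order of the $|z_i|/w_i$ are fixed. Conjugation preserves the piecewise linear-quadratic property \cite[Theorem 11.14(b)]{rw}, so (d) holds. On $\R^n_+$ we can take $\theta=\mathbf 1$ in \eqref{eq:jacobian}. The proximal mapping is continuous and all its linear pieces then have nonpositive off-diagonal entries, which gives (e).

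Finally, suppose that (a) fails. The augmentation axiom needs to be checked only for pairs with $|F\setminus F'|=1$ and $|F'\setminus F|=2$ \cite[Theorem 39.1]{schrijver}. So $\F$ has members $F=K\cup\{i_0\}$ and $F'=K\cup\{i_1,i_2\}$, with distinct $i_0,i_1,i_2\notin K$, such that neither $F\cup\{i_1\}$ nor $F\cup\{i_2\}$ is in $\F$. For $\sigma,\tau\in[0,1)$, define $z=z(\sigma,\tau)$ by letting $z_i/(2w_i)$ equal $2$ on $K$, equal $1,\sigma,\tau$ at $i_0,i_1,i_2$, and vanish elsewhere. A set that misses an element of $K$ has smaller profit than $F$. Therefore
\begin{align*}
\Delta^*(z(\sigma,\tau))=4|K|+\max\{1,\sigma^2+\tau^2\}.
\end{align*}
This function is nondifferentiable along a circular arc, whereas a piecewise linear-quadratic function of two variables is differentiable off finitely many lines. So (d) fails. For $\sigma=\tau=3/4$, the set $F$ is $1$-locally optimal but not optimal, so (c) fails.

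Let $x_i=z_i/(2w_i^2)$ on $F$ and $x_i=0$ elsewhere. This point does not depend on $(\sigma,\tau)$, and $\langle z,x\rangle-\Delta(x)=4|K|+1$. Hence $\Prox_\Delta(x+z(\sigma,\tau))=x$ if and only if $\sigma^2+\tau^2\le1$. In particular, the nonnegative vector $x'=\Prox_\Delta(x+z(\frac34,\frac34))$ differs from $x$. The proximal objectives for $(\frac34,\frac34)$ and $(0,\frac34)$ differ by a constant on the hyperplane where coordinate $i_1$ vanishes. So $x'_{i_1}=0$ would imply $x'=x$, and we conclude that $x'_{i_1}>0$. Passing from $(\frac34,0)$ to $(\frac34,\frac34)$ thus increases only input $i_2$, and it increases output $i_1$. So (e) fails.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The number of features that a sieve must test jointly bounds the number of features that each observation can contribute to a solution. A regularizer that can be sieved one feature at a time therefore has the smallest worst-case support that its extreme points permit. Among convex envelopes of the ridge penalty, the sievable regularizers are exactly those of matroids, and the exclusive lasso is the case of a partition. For all of them, the sieving test, the error bound, and a closed-form proximal mapping with a blockwise rank-one Jacobian correction are available. This includes, for example, the envelope for nested quotas on sectors and industries in index tracking.

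\end{document}
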